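# A direct convergence proof for the inertial proximal scheme under metric regularity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Set-valued mapping; Metric regularity; Inertial proximal method; Successive approximation

**Abstract.** We give a short, self-contained proof of Geoffroy's local convergence theorem for the inexact inertial proximal method, applied to a metrically regular mapping on a Banach space. The proof uses only the inequality defining metric regularity and one geometric series. The numerical conditions on the parameters and errors are unchanged. As in the original proof, the regularity constant and the closedness of the graph are understood on the neighborhoods appearing in those conditions. Two examples on the real line show that the theorem is false if either convention is dropped.

## 1. Introduction

The inertial proximal method was introduced by Alvarez [1] for convex minimization and extended to maximal monotone operators by Alvarez and Attouch [2]. For the proximal method without inertia, Aragón Artacho, Dontchev and Geoffroy [3] showed that metric regularity can take the place of monotonicity; see also [4,5]. Geoffroy [12] combined the two lines of work. To solve

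$$T(x)\ni 0, \tag{1.1}$$

where $T$ is a set-valued mapping from a Banach space $X$ to itself, he considered the scheme

$$\lambda_n(x_{n+1}-x_n-e_n)-\lambda_n\mu_n(x_n-x_{n-1})+T(x_{n+1}-e_n)\ni 0,\qquad n=1,2,\ldots, \tag{1.2}$$

with bounded inertial parameters $\mu_n$, with $\lambda_n\to0$, and with errors $e_n\to0$. His main result [12, Theorem 3.6] assumes that $T$ is metrically regular with a small enough constant and has a closed graph around a solution $\bar x$. Under two explicit bounds on the parameters and errors, it yields a sequence satisfying (1.2) and converging to $\bar x$ from any two starting points near $\bar x$.

The proof in [12], which is the only one we know for this theorem, passes from metric regularity to the Aubin property of $T^{-1}$. At each step it builds an auxiliary set-valued mapping and a ball whose radius depends on the iterates, and it estimates a distance and an excess on that ball. It then invokes the fixed point theorem of Dontchev and Hager [9], which has an iterative proof of its own. One could instead approach the existence of a step through a coincidence theorem [6], a perturbation theorem [10, Section 5E] or a regularity criterion [7]. Each such route needs both the proof of a general theorem and a check of its radii.

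The proof given here needs none of these results and rests on two observations. First, in the unknown $z=x_{n+1}-e_n$, both the inertia and the error disappear from the inclusion, which becomes $\lambda(w-z)\in T(z)$ for a known point $w$. Second, the hypothesis $\kappa<1/(1+\lambda)$ on the regularity constant lets successive approximations from $\bar x$ run with ratio $\lambda/(1+\lambda)$. The positive powers of this ratio sum to exactly $\lambda$. The resulting bound $\|z-\bar x\|\le\lambda\|w-\bar x\|$ keeps every point in the region of regularity and also proves convergence.

The method of successive approximations is classical, and we claim no novelty for it. It goes back to Lyusternik [14] and Graves [13], and it underlies [6,9,15] and recent work such as [11]. The form closest to ours is the iteration used for perturbed metrically regular mappings in [8] and [10, Section 5E]. Our contribution is the reduction of the whole theorem to one short run of this iteration per step, together with the examples that fix the meaning of its hypotheses.

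We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$, and $d(x,C)=\inf_{u\in C}\|x-u\|$, with $d(x,\emptyset)=\infty$. The graph of $T$ is $\operatorname{gph}T$, and $T^{-1}(y)=\{x: y\in T(x)\}$.

Section 2 recalls the definitions. Section 3 proves the theorem and derives its strongly regular counterpart. Section 4 shows why the hypotheses must refer to the same neighborhoods.

## 2. Metric regularity

Fix $\bar x$ with $0\in T(\bar x)$.

**Definition 2.1.** The mapping $T$ is *metrically regular at $\bar x$ for $0$*, with constant $\kappa>0$ and neighborhoods $\mathbb B_a(\bar x)$ and $\mathbb B_b(0)$, where $a,b>0$, if

$$d\big(x,T^{-1}(y)\big)\le\kappa\, d\big(y,T(x)\big)\qquad\text{whenever } x\in\mathbb B_a(\bar x),\ y\in\mathbb B_b(0). \tag{2.1}$$

The modulus $\operatorname{reg}T(\bar x|0)$ is the infimum of the constants $\kappa$ that work for some $a$ and $b$.

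**Definition 2.2.** The mapping $T$ is *strongly metrically regular*, with the same constant and neighborhoods, if moreover $y\mapsto T^{-1}(y)\cap\mathbb B_a(\bar x)$ is single-valued and $\kappa$-Lipschitz on $\mathbb B_b(0)$.

The graph of $T$ is *locally closed* at $(\bar x,0)$ if it meets some neighborhood of that point in a closed set.

## 3. Convergence analysis

Throughout, we assume

$$0<\lambda_n\le\bar\lambda,\qquad |\mu_n|\le\bar\mu,\qquad \lambda_n\to0,\qquad e_n\to0.$$

This includes the setting of [12], whose estimates take $\mu_n\ge0$. With $w_n=x_n+\mu_n(x_n-x_{n-1})$, the scheme (1.2) reads

$$x_{n+1}=z+e_n,\qquad\text{where }\ \lambda_n(w_n-z)\in T(z). \tag{3.1}$$

The following is [12, Theorem 3.6] with its neighborhoods made explicit; see Section 4.

**Theorem 3.1.** *Let $T$ be metrically regular at $\bar x$ for $0$ with constant $\kappa<1/(1+\bar\lambda)$ and neighborhoods $\mathbb B_a(\bar x)$ and $\mathbb B_b(0)$. Let $G=\operatorname{gph}T\cap(\mathbb B_a(\bar x)\times\mathbb B_b(0))$ be closed. Suppose that, for every $n\ge1$,*

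(i) $\bar\lambda\big(2a(1+\bar\mu)+\|e_n\|\big)\le b$;

(ii) $\bar\lambda\big(a(1+2\bar\mu)+\|e_n\|\big)+\|e_n\|/\kappa\le a$.

*Then any $x_0,x_1$ in $\Omega=\mathbb B_a(\bar x)$ extend to a sequence in $\Omega$ that satisfies (1.2) and converges in norm to $\bar x$. Moreover,*

$$\|x_{n+1}-e_n-\bar x\|\le\lambda_n\|w_n-\bar x\|\qquad(n\ge1). \tag{3.2}$$

**Proof.** After a translation, $\bar x=0$. Suppose that $x_{n-1},x_n\in\Omega$ have been found, and write $\lambda=\lambda_n$ and $w=w_n$. Since $\|w\|\le(1+2\bar\mu)a$ and $\kappa<1$, conditions (i) and (ii) give

$$\lambda(\|w\|+a)\le b,\qquad \lambda\|w\|+\|e_n\|\le a. \tag{3.3}$$

It suffices to find $z$ with

$$\lambda(w-z)\in T(z),\qquad \|z\|\le\lambda\|w\|. \tag{3.4}$$

Indeed, $x_{n+1}=z+e_n$ then satisfies (3.1) and (3.2), and it lies in $\Omega$ by (3.3). The sequence built in this way obeys $\|x_{n+1}\|\le\lambda_n(1+2\bar\mu)a+\|e_n\|\to0$.

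If $w=0$, take $z=0$. Otherwise put $q=\lambda/(1+\lambda)$, so that $\kappa\lambda<q$ and $q+q^2+\cdots=\lambda$. Starting from $z_{-1}=w$ and $z_0=0$, we choose points $z_k$ such that

$$\lambda(w-z_{k-1})\in T(z_k),\qquad \|z_k-z_{k-1}\|\le q^k\|w\|. \tag{3.5}$$

For $k=0$ this only says that $0\in T(0)$. If (3.5) holds up to $k$, adding the steps from $z_0$ gives $\|z_k\|\le\lambda\|w\|$. By (3.3), $z_k\in\mathbb B_a(0)$ and $y_k:=\lambda(w-z_k)\in\mathbb B_b(0)$. Hence (2.1) and (3.5) give

$$d\big(z_k,T^{-1}(y_k)\big)\le\kappa\, d\big(y_k,T(z_k)\big)\le\kappa\lambda\|z_k-z_{k-1}\|<q^{k+1}\|w\|,$$

and the strict inequality provides $z_{k+1}$.

The steps are summable, so $z_k$ converges to some $z$ with $\|z\|\le\lambda\|w\|$. The points $(z_{k+1},y_k)$ lie in the closed set $G$, and therefore so does their limit $(z,\lambda(w-z))$. This is (3.4). $\square$

Because $1+\lambda_n<1/\kappa$, the bound (3.2) also implies the error estimate (3.16) of [12], by the triangle inequality.

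Under strong regularity, the localized resolvent determines each step. This gives [12, Theorem 3.7], for every $n$ rather than only for large $n$.

**Corollary 3.2.** *In Theorem 3.1, suppose that $T$ is strongly metrically regular with the same constant and neighborhoods. Then*

$$(T+\lambda_nI)^{-1}(\lambda_nw_n)\cap\mathbb B_a(\bar x)=\{x_{n+1}-e_n\}\qquad(n\ge1).$$

**Proof.** The point $x_{n+1}-e_n$ belongs to the set on the left by (3.1)–(3.3). If $z$ and $z'$ belong to it, then $\lambda_n(w_n-z)\in T(z)$ and $\lambda_n(w_n-z')\in T(z')$, and both vectors lie in $\mathbb B_b(0)$ by (3.3). Thus $\|z-z'\|\le\kappa\lambda_n\|z-z'\|$. Since $\kappa\lambda_n<1$, we get $z=z'$. $\square$

## 4. The role of the neighborhoods

The statement of [12, Theorem 3.6] asks that $\operatorname{reg}T(\bar x|0)<1/(1+\bar\lambda)$ and that the graph be locally closed, and it leaves the $\kappa$ in (ii) unspecified. Its proof takes $\kappa<1/(1+\bar\lambda)$ to be a constant valid on $\mathbb B_a(\bar x)\times\mathbb B_b(0)$. The proof also needs closedness on balls of radius up to $a$ in order to apply the fixed point theorem. Theorem 3.1 makes both conventions explicit. We now show that neither can be dropped.

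Take $X=\mathbb R$, $\bar x=0$, $a=b=1$, and

$$\lambda_n=\tfrac1{4n},\quad \bar\lambda=\tfrac14,\quad \mu_n=\bar\mu=\tfrac12,\quad e_1=\tfrac16,\quad e_n=0\ \ (n\ge2).$$

Then $1/(1+\bar\lambda)=4/5$. The left side of (i) is at most $19/24$, and that of (ii) is at most $7/8$ for every $\kappa\ge1/2$, so both conditions hold.

Start from $x_0=x_1=0$, which belong to every neighborhood of $\bar x$. By (3.1), the first step requires $-z/4\in T(z)$ and gives $w_2=\frac14+\frac32z$. The second step requires a point $(x,y)\in\operatorname{gph}T$ on the line $x+8y=w_2$.

**Example 4.1** (closedness only on a smaller neighborhood). Let

$$\operatorname{gph}T=\{(x,y): |y|\ge2|x|,\ x+8y\ne\tfrac14\}.$$

This set is locally closed at the origin, since the deleted line misses the origin. Before the deletion, (2.1) holds everywhere with $\kappa=1/2$, both sides being $\max\{0,|x|-|y|/2\}$.

The deletion leaves $T^{-1}(0)=\{0\}$ unchanged. For $y\ne0$, it removes at most one point from the interval $[-|y|/2,|y|/2]$. So the left side of (2.1) is unchanged and the right side cannot decrease, and (2.1) still holds everywhere with $\kappa=1/2$.

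The first step forces $|z|/4\ge2|z|$, so $z=0$ and $w_2=1/4$. The required line is the deleted one, and $x_3$ does not exist.

**Example 4.2** (a small constant only on smaller neighborhoods). Let $T^{-1}(y)=\{g(y)\}$, where $g(y)=\min\{0,\frac1{12}-8y\}$. The graph is closed, and (2.1) holds everywhere with $\kappa=8$ because $g$ is $8$-Lipschitz.

If $|y|\le1/192$, then $g(y)=0$ and $d(y,T(x))\ge1/192$ for all $x\ne0$. So (2.1) holds with any $\kappa>0$ on $\mathbb B_{\kappa/192}(0)\times\mathbb B_{1/192}(0)$, and $\operatorname{reg}T(0|0)=0$.

The first step reads $z=\min\{0,\frac1{12}+2z\}$. Hence $z\in\{0,-\frac1{12}\}$ and $w_2\ge1/8$. But $x+8y\le1/12$ on the whole graph, so again $x_3$ does not exist.

When the two hypotheses are known only on unspecified neighborhoods, the conclusion still holds for small errors.

**Corollary 4.3.** *Suppose that $\operatorname{reg}T(\bar x|0)<1/(1+\bar\lambda)$ and that $\operatorname{gph}T$ is locally closed at $(\bar x,0)$. Then there are $a,\varepsilon>0$ such that the conclusion of Theorem 3.1 holds with $\Omega=\mathbb B_a(\bar x)$ whenever*

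$$\|e_n\|\le\varepsilon\big(1-\bar\lambda(1+2\bar\mu)\big)\qquad\text{for all } n\ge 1.$$

**Proof.** Choose $\kappa<1/(1+\bar\lambda)$ and $a,b>0$ such that (2.1) holds and $G$ is closed. Decrease $a$ until $\bar\lambda a(3+2\bar\mu)\le b$, and put $\varepsilon=a/(\bar\lambda+1/\kappa)$. The bound on $\|e_n\|$ is then exactly (ii). It implies $\|e_n\|\le a$, which gives (i). Apply Theorem 3.1. $\square$

Condition (ii) always forces $\bar\lambda(1+2\bar\mu)\le1$. Hence, for the exact method ($e_n=0$), Corollary 4.3 proves the statement of [12, Theorem 3.6] without either convention.
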